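# The High-Order Limit of Collision Approximations to Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The order-$r$ collision approximation extrapolates the Rényi entropies $H_2,\ldots,H_{r+1}$ to the Shannon point. We determine its behavior as $r$ grows, both in the population and in samples. The population approximations converge to Shannon entropy exactly when $\sum_i p_i^\alpha$ has no complex zero with $\operatorname{Re}\alpha>1$. Otherwise they are unbounded above and below. For almost every distribution, convergence is equivalent to some symbol having probability at least $1/2$. In samples of size $N$, the deciding factor for noise is the number of symbols tied for the largest probability. If there are at most two, noise is amplified at most polynomially in $r$, up to the largest order at which a collision is observed, although the absolute extrapolation weights sum to $2^r-1$. If there are three or more, the estimator breaks down when $r$ is of order $\sqrt N$, and we identify the limit law of its exponential growth rate. Together these results give a necessary and sufficient condition for consistency uniformly over growing orders.

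## 1. Introduction

Integer-order Rényi entropies can be estimated by counting coincidences, so it is tempting to recover Shannon entropy from them by extrapolation. This has been proposed for multiparticle production [1] and for quantum spectra [2, 3]. Życzkowski [2] considered the linear extrapolation $2H_2-H_3$. Gates [4] introduced the full hierarchy
$$
\widetilde H_r(P)=\sum_{j=1}^r(-1)^{j-1}\binom rj H_{j+1}(P),
$$
together with its empirical and mutual-information versions. For fixed $r$, he bounded the approximation error by an $r$-th derivative of the Rényi path and showed that the estimation error is $O_p(N^{-1/2})$. In his experiments on the binary symmetric channel, higher orders had smaller approximation error and were less stable in small samples.

Here we ask: *does raising the collision order lead to Shannon entropy, and how fast may the order grow with the sample size?* The fixed-order theory answers neither part. Neither do sharp guarantees for a single Rényi entropy of growing order [5, 6], because applying them term by term costs a factor $2^r$. Other continuation schemes use non-integer orders close to one [7], or series that are linear in the collision probabilities themselves [8, 9]. Vijay et al. [3] use a zero-free strip of the power sum to build a regularized continuation, and observe numerically that polynomial fits are sensitive to noise.

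Our starting point is classical. High-order differences of an analytic function are governed by its complex singularities, as in the theory of Newton series and Rice integrals [10, 11]. Báez-Duarte's criterion for the Riemann hypothesis [12] is a well-known instance, and our population criterion applies the same principle to the Rényi path. The sampling results need a further ingredient. All empirical collision probabilities are values of one random polynomial, and we control its zeros at every scale that the extrapolation can reach.

We obtain four results. First, the extrapolation error is an explicit sum over zeros, both in the population and in the sample. Second, $\widetilde H_r\to H$ exactly when the power sum has no zero in $\operatorname{Re}\alpha>1$, which holds on only a fraction $m2^{1-m}$ of the $m$-symbol simplex. Third, the estimation error has an expansion that is uniform over all available orders, provided at most two symbols share the largest probability. Fourth, with three or more such symbols the expansion holds for $r=o(\sqrt N)$, and this range is sharp.

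Section 2 collects notation and elementary bounds. Sections 3–6 prove the four results in turn. Section 7 treats examples, and Section 8 discusses limitations.

## 2. Preliminaries

### 2.1. Collision Approximations

Fix $P=(p_1,\ldots,p_m)$ with $p_1\ge\cdots\ge p_m>0$, and let $d$ be the number of indices with $p_i=p_1$. Logarithms are natural. For complex $\alpha$, put $C_\alpha(P)=\sum_i p_i^\alpha$, and define
$$
\Theta=\Theta(P)=\sup\{\operatorname{Re}\alpha: C_\alpha(P)=0\},
$$
with $\sup\emptyset=-\infty$. We move the Shannon point to the origin by writing
$$
Z(s)=C_{1+s}(P),\qquad f(s)=-\frac{\log Z(s)}{s}=H_{1+s}(P),\qquad \theta=\Theta-1 .
$$
The function $f$ is analytic near the real axis, and $f(0)=H=H(P)$. The approximation error is
$$
E_r=H-\widetilde H_r=\sum_{j=0}^r(-1)^j\binom rj f(j).
$$

Let $X_1,\ldots,X_N$ be independent draws from $P$, with counts $n_i$ and largest count $n_*$. The estimator $\widehat{\widetilde H}_r$ of [4] replaces each $C_k$ by $\widehat C_k=\sum_i\binom{n_i}k/\binom Nk$. It is defined exactly when $r\le n_*-1$.

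### 2.2. Zeros of the Power Sum

The next two lemmas are standard facts about exponential sums [13, 14]. Zeros are counted with multiplicity. Put $\eta=1/(1+\log(p_1/p_m))$.

**Lemma 1 (Location of zeros).** *The zeros $\rho$ of $Z$ lie in a vertical strip and satisfy $|\operatorname{Im}\rho|>2\eta$. The number of zeros with $t\le\operatorname{Im}\rho\le t+1$ is bounded uniformly in $t$. In any vertical strip, $|Z|$ is bounded away from zero on the points at distance at least $\delta>0$ from the zeros.*

*Proof.* The terms with $p_i=p_1$ dominate far to the right, and those with $p_i=p_m$ dominate far to the left. If $|\operatorname{Im}s|\le2\eta$, the arguments of all terms lie in an interval of length less than $2$, so their sum is nonzero.

After grouping equal probabilities, we see that every sequence of translates $Z(\cdot+it_k)$ has a subsequence converging locally uniformly to an exponential sum that is not identically zero. A failure of either remaining assertion would therefore contradict Hurwitz's theorem. ∎

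**Lemma 2 (Independent frequencies).** *Let $b_1,\ldots,b_k>0$ be linearly independent over $\mathbb Q$, with $k\ge2$, and let $\sigma>0$ solve $\sum_i e^{-b_i\sigma}=1$. Then $\sigma$ is the supremum of the real parts of the zeros of $1+\sum_i e^{-b_iz}$.*

*Proof.* The triangle inequality excludes zeros with $\operatorname{Re}z>\sigma$. By Kronecker's theorem, suitable vertical translates converge locally uniformly to $1-\sum_i e^{-b_iz}$, which vanishes at $\sigma$. Apply Hurwitz's theorem. ∎

### 2.3. An Integral Kernel

Define $\Pi_0=1$ and, for $r\ge1$,
$$
\Pi_r(z)=\prod_{j=1}^r\Big(1-\frac zj\Big),\qquad 
\phi_r(\rho)=\int_\rho^\infty\frac{dz}{z^2\,\Pi_r(z)}\quad(\rho\notin[0,r]).
$$
The integrand is analytic off $[0,r]$ and is $O(z^{-3})$ at infinity. Hence any path to infinity that avoids $[0,r]$ gives the same value.

**Lemma 3 (Kernel bounds).**

(a) *$|\phi_r(\rho)|\le \pi/(2|\rho|\,|\Pi_r(\rho)|)$.*

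(b) *If $0\le k\le r\le n$, then $|\Pi_r(z)|\ge\min\{|\Pi_k(z)|,|\Pi_n(z)|\}$.*

(c) *$|\Pi_r|\le1$ on $[0,r]$.*

(d) *Fix $A>0$ and an integer $k\ge1$. Uniformly for $r\ge k$, $\operatorname{Re}z\le A$ and $|\operatorname{Im}z|\ge\eta$,*
$$
|\Pi_r(z)|^{-1}=O\big(|z|^{-k}\,r^{\max\{\operatorname{Re}z,\,-A\}}\big).
$$

*Proof.* For (a), integrate vertically away from the real axis. Every factor of $\Pi_r$ increases in modulus, and $|z|^2\ge|\rho|^2+t^2$ at distance $t$ from $\rho$.

For (b), use
$$
|1-z/j|^2=1+|z|^2/j^2-2\operatorname{Re}z/j. \tag{1}
$$
Once a factor has modulus below one, so do all later factors. Thus $r\mapsto|\Pi_r(z)|$ is unimodal.

For (c), if $z\in[j,j+1]$ with $0\le j<r$, then $|\Pi_r(z)|\le j!\,(r-j)!/r!$.

For (d), the product of the first $k$ factors has modulus at least a constant times $|z|^k$. Each other factor is at least as large in modulus at $z$ as at $z'=\max\{\operatorname{Re}z,-A\}+i\eta$. The point $z'$ ranges over a compact nonreal segment, on which Gauss's formula $r^{z'}\Pi_r(z')\to1/\Gamma(1-z')$ holds uniformly. ∎

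## 3. An Exact Error Formula

The sample analogue of $Z$ is the polynomial
$$
\widehat Z(s)=\sum_{i:\,n_i\ge1}\frac{n_i}{N}\prod_{\ell=n_i}^{N-1}\Big(1-\frac s\ell\Big).
$$
Cancelling factorials shows that $\widehat Z(j)=\widehat C_{1+j}$ for $j=0,\ldots,N-1$. Its slope at the origin gives
$$
\widehat H_G=-\widehat Z'(0)=\sum_{i:\,n_i\ge1}\frac{n_i}N\sum_{\ell=n_i}^{N-1}\frac1\ell ,
$$
which is the entropy estimator of Grassberger and Zhang [9, 15, 16].

**Theorem 1 (Error as a sum over zeros).** *For every $r\ge1$,*
$$
H-\widetilde H_r=\sum_{Z(\rho)=0}\phi_r(\rho).
$$
*If $1\le r\le n_*-1$ and $\widehat Z$ has no zero in $[0,r]$, then*
$$
\widehat H_G-\widehat{\widetilde H}_r=\sum_{\widehat Z(\rho)=0}\phi_r(\rho).
$$

*Proof.* Hadamard's factorization gives $Z(s)=e^{-Hs}\prod_\rho(1-s/\rho)e^{s/\rho}$. Taking logarithms along the real axis yields, for real $s$,
$$
f(s)=H+\sum_\rho\left(\int_\rho^\infty\frac{dz}{z(z-s)}-\frac1\rho\right), \tag{2}
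$$
where each path avoids the real axis. Form the alternating binomial sum of the values at $s=0,\ldots,r$. This removes the terms that are constant in $s$, and
$$
\sum_{j=0}^r(-1)^j\binom rj\frac1{z-j}=\frac1{z\,\Pi_r(z)}.
$$
The first identity follows. The second is proved in the same way from the finite factorization of $\widehat Z$, with $s\in[0,r]$ and paths avoiding $[0,r]$. ∎

The factorization also shows that $Z$ has no zeros exactly when $P$ is uniform. In that case $\widetilde H_r=H$ for all $r$.

## 4. Convergence of the Population Approximations

### 4.1. The Convergence Criterion

**Theorem 2 (Size and oscillation of the approximation error).** *Let $P$ be nonuniform. Then*
$$
H-\widetilde H_r=O\big(r^{\Theta-1}/\log r\big),
$$
*and for every $a<\Theta-1$,*
$$
\limsup_{r\to\infty}\frac{H-\widetilde H_r}{r^a}=+\infty,\qquad
\liminf_{r\to\infty}\frac{H-\widetilde H_r}{r^a}=-\infty .
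$$
*In particular, $\widetilde H_r\to H$ if and only if $\Theta\le1$.*

*Proof.* Choose $A$ so that all zeros $\rho=x+iy$ have $|x|\le A-1$. For $r\ge2$, Lemma 3(d) with $k=2$ gives
$$
\int_{-\infty}^x\frac{du}{|u+iy|\,|\Pi_r(u+iy)|}
=O\Big(\frac{r^x}{|y|^3\log r}+\frac{r^{-A}}{y^2}\Big)
=O\Big(\frac{r^\theta}{y^2\log r}\Big). \tag{3}
$$
By Lemma 1, $\sum_\rho y^{-2}<\infty$. Computing each $\phi_r(\rho)$ along the leftward horizontal ray proves the upper bound.

For the oscillation, let $Q_r(w)=\sum_{j=0}^r(-1)^j\binom wjE_j$, with $E_0=H$. This is Newton's form of the polynomial interpolating $f$ at $0,\ldots,r$. At these nodes, the interpolation remainder of $w\mapsto1/(z-w)$ is $w\Pi_r(w)/\big(z\Pi_r(z)(z-w)\big)$. Hence (2) and (3) give, for fixed real $w$,
$$
f(w)-Q_r(w)=w\Pi_r(w)\sum_\rho\int_\rho^\infty\frac{dz}{z^2(z-w)\Pi_r(z)}=O(r^{\theta-w}).
$$
Fix a positive integer $k>\theta+1$. For nonintegral $w\in(\theta,k+1)$, it follows that
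$$
\Gamma(-w)\big(f(w)-Q_k(w)\big)=\sum_{r>k}E_r\,\frac{\Gamma(r-w)}{r!}.
$$
Now $\Gamma(r-w)/r!=r^{-1-w}(1+O(1/r))$ locally uniformly in $w$. The Dirichlet series $D(w)=\sum_{r\ge1}E_rr^{-1-w}$ therefore satisfies
$$
D(w)=\Gamma(-w)\big(f(w)-Q_k(w)\big)+D_0(w), \tag{4}
$$
where $D_0$ is analytic for $\theta-1<\operatorname{Re}w<k+1$. The poles of $\Gamma(-w)$ at $0,\ldots,k$ are cancelled by the zeros of $f-Q_k$. Thus $D$ continues analytically along the real ray $(\theta-1,\infty)$.

Suppose that, for one choice of sign, $\pm E_r\le Kr^a$ for all $r\geq1$, where $K>0$ and $a<\theta$. We may assume $a>\theta-1$. The Dirichlet series $K\zeta(1+w-a)\mp D(w)$ has nonnegative coefficients and continues analytically along $(a,\infty)$. By Landau's theorem, a Dirichlet series with nonnegative coefficients is singular at its abscissa of convergence. This series therefore converges for $\operatorname{Re}w>a$, and $D$ is analytic there.

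Since $1/\Gamma$ is entire, (4) now continues $f$ analytically to the strip $a<\operatorname{Re}w<k+1$. Hence $Z(w)=e^{-wf(w)}$ has no zero in that strip, which contradicts $a<\theta$. ∎

Thus the error changes sign infinitely often for every nonuniform distribution. When convergence fails, the approximations are unbounded in both directions.

### 4.2. Typical Distributions

**Corollary 1 (Majority criterion).** *If $p_1\ge1/2$, then $\widetilde H_r\to H$. For $m\ge3$ and Lebesgue-almost every $P$, the number $\Theta$ is the positive solution of*
$$
p_1^\Theta=\sum_{i\ge2}p_i^\Theta,
$$
*and $\widetilde H_r\to H$ only if $p_1\ge1/2$. Convergence therefore holds on a fraction $m2^{1-m}$ of the simplex.*

*Proof.* If $p_1\ge1/2$ and $P$ is nonuniform, then $\sum_{i\ge2}(p_i/p_1)^\sigma<1$ for $\sigma>1$, so $\Theta\le1$. For almost every $P$, the numbers $\log(p_1/p_i)$, $i\ge2$, are linearly independent over $\mathbb Q$. Lemma 2 gives the equation for $\Theta$, whose root exceeds one exactly when $p_1<1/2$. Finally, a given coordinate exceeds $1/2$ on a fraction $2^{1-m}$ of the simplex, and these $m$ events are disjoint. ∎

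### 4.3. Extension to Mutual Information

Following [4], put $\widetilde I_r=\widetilde H_r(X)+\widetilde H_r(Y)-\widetilde H_r(X,Y)$.

**Corollary 2 (Convergence for mutual information).** *We have $\widetilde I_r\to I(X;Y)$ if and only if $C_\alpha(X)C_\alpha(Y)/C_\alpha(X,Y)$ has neither zeros nor poles in $\operatorname{Re}\alpha>1$. For almost every joint distribution on two alphabets of size at least two, this is equivalent to $\max_{x,y}p_{xy}\ge1/2$.*

*Proof.* Formula (2) holds for the ratio, with poles counted negatively. If there are no zeros or poles, the error vanishes. Otherwise the proof of Theorem 2 applies, with $\Theta$ the supremum of the real parts of zeros and poles. This gives the first assertion.

If $\max p_{xy}\ge1/2$, Corollary 1 applies to all three distributions. If not, then almost everywhere $C_\alpha(X,Y)$ has a zero with $\operatorname{Re}\alpha>1$. It remains to exclude cancellation.

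Fix positive marginals and one of the countably many zeros $\alpha$ of $C_\alpha(X)C_\alpha(Y)$. The function $\sum p_{xy}^\alpha$ is real-analytic on the connected set of positive tables with these marginals. Add $t$ to the diagonal of a $2\times2$ subtable and subtract $t$ from its other two entries. As the first entry $u$ reaches zero, the function equals a positive multiple of $u^\alpha$ plus a function analytic at $u=0$. Since $\alpha$ is not real, the function is not constant, so it vanishes only on a null set. Fubini's theorem completes the proof. ∎

## 5. Growing-Order Asymptotics

We now let the order depend on the sample. Throughout this section,
$$
R_N=n_*-1\ \text{ if } d\le2,\qquad R_N=o(\sqrt N)\ \text{ is deterministic if } d\ge3 .
$$
We work on the event $\mathcal A_M$ that $|n_i-Np_i|\le M\sqrt N$ for all $i$. Its probability tends to one as $M\to\infty$, uniformly in $N$. Estimates hold uniformly on $\mathcal A_M$ for fixed $M$ and large $N$.

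Factor out the integer zeros common to all terms of $\widehat Z$:
$$
\widehat Z(s)=W(s)\prod_{\ell=n_*}^{N-1}\Big(1-\frac s\ell\Big),\qquad
W(s)=\sum_i\frac{n_i}Nw_i(s),\qquad w_i(s)=\prod_{\ell=n_i}^{n_*-1}\Big(1-\frac s\ell\Big).
$$
For $1\le r\le n_*-1$, Lemma 3(a) and a telescoping sum give
$$
\sum_{\ell\ge n_*}|\phi_r(\ell)|\le\frac\pi2\sum_{\ell\ge n_*}\frac1{\ell\binom{\ell-1}r}
=\frac{\pi}{2r\binom{n_*-1}r}\le\frac\pi{2(n_*-1)}=O(N^{-1}). \tag{5}
$$
Only the zeros of $W$ remain, and there are fewer than $N$ of them. Put $S_i=\sum_{\ell=n_i}^{n_*-1}1/\ell=\log(p_1/p_i)+O(N^{-1/2})$. By (1),
$$
\log|w_i(s)|^2\le S_i\big(|s|^2/n_i-2\operatorname{Re}s\big). \tag{6}
$$

### 5.1. Distant Zeros

Far from the origin, $\widehat Z$ need not resemble $Z$. The next lemma shows that its zeros there are nevertheless harmless. Put $T=N^{1/10}$.

**Lemma 4 (Distant zeros are negligible).** *Every zero $\rho$ of $W$ with $|\rho|\ge T$ satisfies $|\Pi_r(\rho)|\ge N^2$ for $30\le r\le R_N$.*

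*Proof.* We first show that, for $0\le h=O(\log N)$ and $|\rho|\ge T$,
$$
\operatorname{Re}\rho\le\frac{|\rho|^2}{2n_i}+h\quad\Longrightarrow\quad|\Pi_{n_i-1}(\rho)|\ge N^{10}. \tag{7}
$$
Let $L=\lceil\log^2N\rceil$. For $\ell\le L$, we have $|1-\rho/\ell|\ge T/L-1\ge N^{1/11}$. For $L<\ell<n_i$, (1) gives $|1-\rho/\ell|^2\ge1-2h/\ell\ge e^{-4h/\ell}$. The product is therefore at least $N^{L/11-2h}$, which proves (7).

Next, $|\Pi_{30}(\rho)|\ge cT^{30}\ge N^2$ for a constant $c>0$. By Lemma 3(b), the conclusion holds whenever
$$
|\Pi_{n_*-1}(\rho)|=|w_i(\rho)|\,|\Pi_{n_i-1}(\rho)|\ge N^2. \tag{8}
$$

Suppose that $|w_i(\rho)|\ge N^{-2}$ for some $i>d$. Since $S_i$ is bounded away from zero, (6) gives the hypothesis of (7), and (8) follows.

Otherwise, $W(\rho)=0$ implies
$$
\Big|\sum_{i\le d}n_iw_i(\rho)\Big|\le\frac1N. \tag{9}
$$
The largest count belongs to one of the first $d$ symbols. Relabel them so that $n_1=n_*$ and $w_1=1$.

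If $d=1$, then (9) is impossible.

If $d=2$, then (9) forces $n_2<n_1$, because equal counts would give $w_2=1$. Hence $|w_2(\rho)|\ge(n_1-1/N)/n_2>1$. Now (6) gives the hypothesis of (7) with $h=0$, and (8) follows again.

If $d\ge3$, then for $i\le d$ and $|s|\le2R_N$, the product $w_i(s)$ has $O(\sqrt N)$ factors, each equal to $1+o(N^{-1/2})$. Thus $w_i(s)=1+o(1)$, and (9) forces $|\rho|>2R_N$. Every factor of $\Pi_{R_N}(\rho)$ then has modulus at least one, so $|\Pi_r(\rho)|\ge|\Pi_{30}(\rho)|\ge N^2$. ∎

### 5.2. A Uniform Expansion

**Theorem 3 (Estimation error at growing order).** *Fix a real number $a>\Theta-1$. Uniformly for $1\le r\le R_N$,*
$$
\widehat{\widetilde H}_r-\widetilde H_r=\frac1N\sum_{t=1}^N\big(-\log p_{X_t}-H\big)+O_p\big(N^{-1/2}r^a+N^{-1}\big).
$$

Uniformity means that the largest ratio of the absolute remainder to $N^{-1/2}r^a+N^{-1}$ is bounded in probability. The order may therefore be chosen from the data.

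*Proof.* On $\mathcal A_M$, we have $\widehat H_G=-\sum_i(n_i/N)\log p_i+O(N^{-1})$. It suffices to show there that
$$
(\widehat H_G-\widehat{\widetilde H}_r)-(H-\widetilde H_r)=O\big(N^{-1/2}r^a+N^{-1}\big). \tag{10}
$$
For $r<30$, this follows from $\widehat C_k=C_k+O(N^{-1/2})$. Assume $r\ge30$.

Put $V(s)=p_1^sW(s)$. For $|s|\le2T$, we have $\log w_i(s)=-sS_i+O(|s|^2/N)$, and hence
$$
V(s)=\sum_ip_i^{1+s}\Big(1+O\big((1+|s|)N^{-1/2}\big)\Big). \tag{11}
$$
The relative errors are $o(1)$, so the first paragraph of the proof of Lemma 1 applies to $V$ in this disc. Thus there is a constant $B>|a|+1$ such that the zeros of $Z$, and those of $V$ in the disc, satisfy $|\operatorname{Re}s|\le B-1$ and $|\operatorname{Im}s|>2\eta$. By Lemma 1, $|Z|$ is bounded below for $a\le\operatorname{Re}s\le B$. By (11), $V$ has no zeros in that part of the disc.

Use Lemma 1 to choose $T'\in[T,T+1]$ so that the line $\operatorname{Im}s=T'$ stays a fixed distance from the zeros of $Z$. Let
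$$
\mathcal R=\{-B\le\operatorname{Re}s\le a,\ \ \eta\le\operatorname{Im}s\le T'\}.
$$
Every zero of $W$ or $Z$ outside $\mathcal R$ and its conjugate has modulus at least $T$. By Lemmas 4 and 3(c), $\widehat Z$ has no zero in $[0,r]$. Both parts of Theorem 1 therefore apply.

The integer zeros contribute $O(N^{-1})$ by (5). The distant zeros of $W$ contribute $O(N^{-1})$ by Lemmas 4 and 3(a). By Lemmas 1, 3(a) and 3(d) with $k=5$, the distant zeros of $Z$ contribute
$$
O\Big(r^a\sum_{|\rho|\ge T}|\rho|^{-6}\Big)=O(r^aT^{-5})=O(r^aN^{-1/2}).
$$

On $\partial\mathcal R$, Lemma 1 and (11) give $V/Z=1+O(|s|N^{-1/2})$. The residue theorem and an integration by parts yield
$$
\sum_{\substack{\rho\in\mathcal R\\W(\rho)=0}}\phi_r(\rho)-\sum_{\substack{\rho\in\mathcal R\\Z(\rho)=0}}\phi_r(\rho)
=\frac1{2\pi i}\oint_{\partial\mathcal R}\log\frac{V(s)}{Z(s)}\,\frac{ds}{s^2\Pi_r(s)},
$$
with the principal logarithm. By Lemma 3(d) with $k=2$, the integrand is $O(N^{-1/2}r^a|s|^{-3})$, so the integral is $O(N^{-1/2}r^a)$. The conjugate rectangle contributes the conjugate value. This proves (10). ∎

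**Corollary 3 (Efficiency at the largest available order).** *If $d\le2$ and $\Theta\le1/2$, then*
$$
\sqrt N\,\big(\widehat{\widetilde H}_{n_*-1}-H\big)\Rightarrow\mathcal N\big(0,\operatorname{Var}\log p_{X_1}\big).
$$

*Proof.* Take $a=-1/4$ in Theorem 3. Since $n_*\ge N/m$, Theorem 2 shows that the approximation error is $o(N^{-1/2})$. ∎

### 5.3. Interpretation

Within the range of Theorem 3, one exponent controls both the approximation error and the excess sampling noise. When $\Theta<1$, both decay with the order, so asymptotically there is no tradeoff between them. The estimator in Corollary 3 has weights that are exponentially large in $N$, yet it attains the efficient variance. The errors in the individual collision entropies cancel almost exactly because they come from the same counts.

## 6. Breakdown under Ties

Sampling splits a tie for the largest probability by amounts of order $N^{-1/2}$. This creates new zeros of $W$ at distance of order $\sqrt N$ from the origin. For a two-way tie, the rescaled zeros approach the imaginary axis, where $|\Pi_r|\ge1$. With three or more tied symbols, they enter the right half-plane.

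### 6.1. A Limit Law at Order $\sqrt N$

Let $G_1,\ldots,G_d$ be independent $\mathcal N(0,1/p_1)$ variables. For $\lambda>0$, define
$$
U_\lambda(z)=-\int_0^\lambda\log\Big|1-\frac zt\Big|\,dt,\qquad
\Lambda_\lambda=\max\Big\{0,\ \sup\Big\{U_\lambda(z):\sum_{i=1}^de^{G_iz}=0\Big\}\Big\}.
$$

**Theorem 4 (Exponential breakdown).** *Let $d\ge3$ and $R=\lfloor\lambda\sqrt N\rfloor$. Let $L_N\ge1$ be deterministic, with $R-L_N\to\infty$. Then*
$$
\frac1{\sqrt N}\log^+\max_{L_N\le r\le R}\big|\widehat{\widetilde H}_r\big|\ \Rightarrow\ \Lambda_\lambda .
$$
*Moreover, $\Pr\{\Lambda_\lambda>0\}$ is positive for every $\lambda>0$ and tends to one as $\lambda\to\infty$.*

*Proof.* By the multinomial central limit theorem and Skorokhod's representation, we may assume that each $(n_i-Np_i)/\sqrt N$ converges almost surely. Then $(n_*-n_i)/(p_1\sqrt N)\to b_i$ for $i\le d$, where $(b_i)$ has the law of $(\max_jG_j-G_i)$. We compute $\Lambda_\lambda$ from the zeros of $F(z)=\sum_{i\le d}e^{-b_iz}$.

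*Simplicity of the limiting zeros.* Fix $G_1,\ldots,G_{d-1}$ and put $F_0(z)=\sum_{i<d}e^{G_iz}$. Cover $\{z\ne0:F_0(z)\ne0\}$ by countably many discs contained in it. On each disc, consider the countably many branches of $\beta(z)=z^{-1}\log(-F_0(z))$. At a zero $z_0$ of $F_0(z)+e^{G_dz}$, some branch has $\beta(z_0)=G_d$, and the derivative of the sum there is $-z_0\beta'(z_0)e^{G_dz_0}$. A multiple zero thus requires $G_d$ to be one of countably many critical values. Almost surely, all zeros of $F$ are therefore simple. Fix such an outcome.

*Upper bound.* Locally uniformly in $\operatorname{Re}z>0$, we have $w_i(\sqrt Nz)\to e^{-b_iz}$ for $i\le d$, while (6) gives $w_i(\sqrt Nz)\to0$ for $i>d$. Hence
$$
W(\sqrt Nz)\to p_1F(z). \tag{12}
$$
If $|s|\le2R$ and $|\operatorname{Im}s|\le\eta$, then $|\arg w_i(s)|\le(1+o(1))\eta S_i<\pi/2$ for every $i$, so $W(s)\ne0$. Theorem 1 and (5) therefore give
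$$
\widehat{\widetilde H}_r=-\sum_{W(\rho)=0}\phi_r(\rho)+O(1),\qquad 1\le r\le R .
$$
A zero with $|\rho|>2R$ has $|\Pi_r(\rho)|\ge1$ for all $r\le R$. A zero with $|\rho|\le2R$ has $|\operatorname{Im}\rho|\ge\eta$, so $t\mapsto\log|t-\rho|$ has size and total variation $O(\log N)$ on $[0,R+1]$. Comparing sums with integrals gives
$$
-\log|\Pi_R(\rho)|=\sqrt N\,U_\lambda(\rho/\sqrt N)+O(\log N). \tag{13}
$$
By Lemma 3(a) and 3(b) with $k=0$, every zero of $W$ satisfies
$$
|\phi_r(\rho)|\le N^{O(1)}\exp\Big(\sqrt N\max\{0,U_\lambda(\rho/\sqrt N)\}\Big),\qquad 1\le r\le R. \tag{14}
$$

The function $U_\lambda$ is continuous, and it is nonpositive when $\operatorname{Re}z\le0$ or $|z|\ge2\lambda$. For $\varepsilon>0$, the set $\mathcal K_\varepsilon=\{U_\lambda\ge\varepsilon\}$ is therefore a compact subset of the open right half-plane. If $\varepsilon>\Lambda_\lambda$, then (12) shows that $W$ eventually has no zero in $\sqrt N\mathcal K_\varepsilon$. Summing (14) shows that the upper limit of the normalized logarithm is at most $\Lambda_\lambda$.

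*Lower bound.* Suppose $\Lambda_\lambda>0$. Choose $\varepsilon\in(0,\Lambda_\lambda)$ so that the only zeros of $F$ in $\mathcal K_\varepsilon$ are the maximizers $z_1,\ldots,z_J$ of $U_\lambda$ among the zeros. These points are distinct and nonreal. By Hurwitz's theorem, $W$ eventually has exactly $J$ zeros in $\sqrt N\mathcal K_\varepsilon$, namely $\rho_\nu=\sqrt N(z_\nu+o(1))$. By (14), all other zeros contribute at most $N^{O(1)}e^{\varepsilon\sqrt N}$.

Let $r=R-k$ with $k$ fixed, and suppose $\operatorname{Im}z_\nu>0$. For fixed $t\ge0$,
$$
\frac{\rho_\nu^2\,\Pi_r(\rho_\nu)}{(\rho_\nu+it)^2\,\Pi_r(\rho_\nu+it)}\to e^{-it\kappa_\nu},\qquad
\kappa_\nu=\int_0^\lambda\frac{du}{z_\nu-u},\qquad \operatorname{Im}\kappa_\nu<0 .
$$
For some $c>0$ and all $j\le r$, we have $|\rho_\nu+it-j|^2\ge(1+ct/r)|\rho_\nu-j|^2$. The displayed ratio is thus bounded in modulus by $(1+ct/r)^{-r/2}\le(1+ct/4)^{-2}$. Dominated convergence along the vertical ray gives
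$$
\phi_{R-k}(\rho_\nu)=\frac{1+o(1)}{\kappa_\nu\rho_\nu^2\,\Pi_{R-k}(\rho_\nu)}
=A_\nu\big((1-z_\nu/\lambda)^k+o(1)\big),\qquad A_\nu=\frac1{\kappa_\nu\rho_\nu^2\,\Pi_R(\rho_\nu)} .
$$
By conjugation, the same holds when $\operatorname{Im}z_\nu<0$. By (13), $|A_\nu|=e^{(\Lambda_\lambda+o(1))\sqrt N}$.

The Vandermonde matrix with entries $(1-z_\nu/\lambda)^k$, $0\le k<J$, is invertible. Hence for each large $N$ there is a $k<J$ with $|\sum_\nu\phi_{R-k}(\rho_\nu)|\ge c'\max_\nu|A_\nu|$, where $c'>0$ does not depend on $N$. Since $R-J\ge L_N$ eventually, the limit law follows.

*Positivity.* Almost surely, the $d-1\ge2$ nonzero $b_i$ are linearly independent over $\mathbb Q$. By Lemma 2, $F$ has a zero $z$ with $\operatorname{Re}z>0$. Since $U_\lambda(z)=\operatorname{Re}z\,\log\lambda+O(1)$ as $\lambda\to\infty$, we obtain $\Pr\{\Lambda_\lambda>0\}\to1$.

Finally, scaling gives $\Lambda_\lambda(tG)=t^{-1}\Lambda_{t\lambda}(G)$, which is positive with positive probability for large $t$. The laws of $tG$ and $G$ have the same null sets, so $\Pr\{\Lambda_\lambda>0\}>0$ for every $\lambda$. ∎

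### 6.2. Classification of Consistency

**Corollary 4 (Consistency over growing orders).** *Let $\bar r_N\to\infty$ be deterministic. The following are equivalent.*

(i) *For every deterministic $L_N\to\infty$, with an empty maximum read as zero,*
$$
\max\big\{|\widehat{\widetilde H}_r-H|:\ L_N\le r\le\min(\bar r_N,n_*-1)\big\}\xrightarrow{p}0 .
$$

(ii) *$\Theta\le1$, and either $d\le2$ or $\bar r_N=o(\sqrt N)$.*

*Proof.* Under (ii), combine Theorem 2 with Theorem 3 for $a=1/4$.

If $\Theta>1$, Theorem 2 gives arbitrarily large $r$ with $|E_r|\ge1$. Let the order pass through these values slowly enough that the estimation error still tends to zero in probability. This contradicts (i).

If $d\ge3$ and $\bar r_N\ge\lambda\sqrt N$ along a subsequence for some $\lambda>0$, then Theorem 4 with $L_N=\lceil\log N\rceil$ contradicts (i). ∎

## 7. Examples

### 7.1. The Binary Symmetric Channel

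For uniform input and noise level $0<\epsilon<1/2$, the marginals are uniform and
$$
C_\alpha(X,Y)=2^{1-\alpha}\big((1-\epsilon)^\alpha+\epsilon^\alpha\big).
$$
All zeros have real part zero, so $I-\widetilde I_r=O(1/(r\log r))$. The overestimation seen at low orders in [4] does not persist, since the error changes sign infinitely often.

The joint distribution and both marginals have $d=2$. Applying Theorem 3 to each shows that the empirical approximation at $r=\max n_{xy}-1$ has the same normal limit around $I$ as the plug-in estimator.

### 7.2. A Two-Tier Distribution

Give one symbol probability $1/10$ and ninety symbols probability $1/100$ each. Then $C_\alpha=100^{-\alpha}(10^\alpha+90)$, so $\Theta=\log_{10}90\in(1,2)$. The identity $1/\Pi_r(z)-1/\Pi_{r-1}(z)=z/(r\Pi_r(z))$ and (3) give
$$
\widetilde H_r-\widetilde H_{r-1}=O(r^{\Theta-2})\to0.
$$
Since the sequence is unbounded in both directions, every real number is a limit point of $\widetilde H_r$.

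### 7.3. Zipf's Law

Let $p_i\propto1/i$ for $1\le i\le m$. The zeros of $C_\alpha$ are those of $\sum_{i\le m}i^{-\alpha}$. Completing work of Turán, Spira and Monach, Platt and Trudgian [17, Theorem 1.1] proved that this sum has no zero with $\operatorname{Re}\alpha>1$ exactly when $m\le18$ or $m\in\{20,21,28\}$. By Theorem 2, these are exactly the alphabet sizes for which the collision approximations of Zipf's law converge.

### 7.4. Uniform Distributions

Here the approximation error vanishes at every order, and $d=m$. For a fair coin, the estimator is consistent uniformly over all available orders, of which there are about $N/2$. For a fair die, it is uniformly consistent up to order $\bar r_N$ only when $\bar r_N=o(\sqrt N)$.

## 8. Discussion

Two features of a distribution decide whether high collision orders are useful. The rightmost zeros of the power sum determine whether the targets approach Shannon entropy. The multiplicity of the largest probability determines how far the estimators can follow those targets. The binary symmetric channel is favorable in both respects, whereas most distributions on five or more symbols fail the first condition.

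This failure differs from the non-identifiability established in [4]. Once $r\ge m-1$, the collision probabilities used by $\widetilde H_r$ determine $P$ up to relabeling. The divergence is caused by the polynomial extrapolation itself.

The results have several limitations. The distribution is fixed, and the constants depend on it. A zero far from the real axis contributes with a very small coefficient, so divergence may begin only at very high orders, and low orders may still be accurate. Theorem 4 concerns a window of orders, whose length may grow arbitrarily slowly, and does not describe one prescribed order. Extending Theorem 3 to alphabets that grow with $N$ remains open. The exact formula in Theorem 1 would reduce that problem to locating the zeros of $\widehat Z$.
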